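# Statistically Binding Commitments to Unknown Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice holds a few samples from a distribution over $[N]$. Bob, whom she does not trust, has studied the distribution in depth. Herman and Rothblum [FOCS 2024] showed that Bob can prove one bounded-depth claim about it at cost $N^{1-\Omega(1)}$. But Alice's next question depends on the answer to her last one. Must she pay again each time?

We show that she need not. For every constant $\beta<1/5$, a setup with $\widetilde O(N^{1-\beta})$ samples and communication binds Bob to a single distribution close to the true one. Alice can then verify an unlimited number of adaptively chosen $\mathsf{NC}$ claims about it, each with $O(N^{3\beta+\epsilon})$ communication and time, and with no new samples. The scheme is public-coin, uses no cryptography, and has a polynomial-time honest prover. A polynomial cost per claim is unavoidable.

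We also give a publicly verifiable version, in which anyone holding the setup transcript can verify a claim from $O(N^{2\beta+\epsilon})$ fresh samples. We prove that the exponent $2\beta$ is optimal.

## 1 Introduction

How much can we find out about a distribution from an expert we do not trust? In the model of Chiesa and Gur [CG18], a verifier with few samples from a distribution $D$ over $[N]$ interacts with a prover who claims that $D$ has some property. Herman and Rothblum [HR24] gave such a proof system for every property that bounded-depth circuits can approximately decide. Their verifier uses $\widetilde O(N^{18/19})$ samples and $\widetilde O(N^{37/38})$ bits of communication.

An analysis seldom ends with one claim. Claims known in advance can be verified together, as a conjunction. This does not help when each verdict is needed before the next question is asked. Repeating the protocol of [HR24] calls for new samples, since the old ones were shown to the prover. After about $N^{1/38}$ repetitions, the parties have exchanged as many bits as it takes to describe the distribution. We ask:

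*Can one sublinear interaction, held before any claim is known, make all later claims cheap to verify?*

For label-invariant properties the verifier can keep a verified histogram of the probabilities [HR23]. General properties have no short summary of this kind. What is needed is a *commitment* to the distribution. A string of $o(N)$ bits cannot by itself bind an unbounded prover to an $N$-bit object. We show that it can do so with the help of samples.

### 1.1 This Work: One Setup for All Claims

A *claim* about an explicitly described distribution $Q$ is a statement $C(Q,z)=1$. Here $C$ is a logspace-uniform $\mathsf{NC}$ family and $z$ is a string of length $\mathrm{polylog}(N)$. A commitment scheme has a *setup*, which does not depend on $C$, followed by one *session* for each claim. The verifier stops at its first rejection. See Definition 3.1.

**Theorem 1.1 (Main result).** *For all constants $\beta\in(0,1/5)$ and $\epsilon>0$, and every $\rho\ge1/\mathrm{polylog}(N)$, there is a public-coin commitment scheme for an unlimited number of claims. For every distribution $D$ over $[N]$:*

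- *Completeness: with probability $1-o(1)$, the honest prover ends the setup holding a distribution $Q$ that is $\rho$-close to $D$, and the verifier accepts the setup and every claim that is true for $Q$.*
- *Binding: $D$ and the setup transcript determine a distribution $Q^*$ that is $\rho$-close to $D$. For every unbounded prover, the probability that the verifier ever accepts a claim that is false for $Q^*$ is $o(1)$.*
- *Setup cost: the verifier's samples and time, and the communication, are $\widetilde O(N^{1-\beta})$.*
- *Cost per claim: the verifier's time and the communication are $O(N^{3\beta+\epsilon})$. No new samples are drawn.*
- *Efficient prover: the honest prover draws $O(N^{1+\beta+\epsilon})$ samples in all, and takes polynomial time in the setup and in each session.*

The theorem gives tolerant verification of any property that is $\rho$-approximately decidable in $\mathsf{NC}$, in the sense of [HR24]. To separate distance at most $\varepsilon_c$ from distance at least $\varepsilon_c+3\rho$, apply the property's circuit to $Q$ with thresholds $\varepsilon_c+\rho$ and $\varepsilon_c+2\rho$.

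Claims need not be robust to perturbations of $Q$, however. The verifier can ask for the probability of one element, or for one weight of a model fitted to $Q$. All answers will be exactly consistent with the same $Q^*$.

**Public verifiability.** In Theorem 1.1 the verifier's samples act as a secret key. We call a scheme *publicly verifiable* if the verifier of a session uses only fresh samples and the transcript of a setup that an honest verifier accepted.

**Theorem 1.2.** *For the same parameters, setup cost and prover complexity, there is a publicly verifiable, private-coin scheme for any polynomial number of claims. Each session uses $O(N^{2\beta+\epsilon})$ fresh samples and $O(N^{5\beta+\epsilon})$ communication.*

**Lower bounds.** The following bounds are unconditional. They allow private coins and unbounded computation.

**Theorem 1.3.** *Let $\rho$ be a sufficiently small constant. Consider a commitment scheme whose setup transcript has $K\le \rho N$ bits.*

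1. *If it is publicly verifiable, even for one claim, then a session needs $\Omega(\min\{N,(N/K)^2\})$ samples, whatever its communication.*
2. *If the verifier draws $s\ge1$ samples in all, and the scheme supports $200s$ claims with $c$ bits each, then $K+sc=\Omega(N)$.*

Thus the sample exponent in Theorem 1.2 is optimal. The best exponent for the cost per claim in Theorem 1.1 lies between $\beta$ and $3\beta$, and we leave its value open.

**Comparison to known results.** Take $\beta=1/10$. Our setup costs $\widetilde O(N^{0.9})$, which is less than one execution of [HR24]. Each claim then costs $O(N^{0.31})$. Without a setup, even verifying uniformity takes $\Omega(\sqrt N)$ samples [CG18]. On the other hand, [HR24] also treats deeper circuits, bounded space and smaller $\rho$, and states a quasi-linear sample bound for its prover.

The closest precedent for our notion is [HR25], which commits to a distribution using collision-resistant hashing, at cost $\widetilde O(\sqrt N)$. That commitment binds only efficient provers. To our knowledge, no statistically binding commitment to a distribution with sublinear communication was known.

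### 1.2 Further Related Work

In memory delegation [CKLR11] and streaming proofs [CTY11], the verifier prepares for future claims by reading the whole input. Our verifier never sees most of the domain. Herman [Her24] gave public-coin proofs for label-invariant properties by checking alleged probabilities against samples that stay hidden, and Lemma 5.1 follows that idea. Theorem 1.3(2) is in the spirit of the lower bounds for authenticators in [NR09].

We use the protocol of [GKR15], interactive proofs of proximity (IPPs) [RVW13, RR20], and the splitting of heavy elements from [DK16]. Section 4 builds on the sumcheck for tensor codes [Mei13], on code switching [RZR20], and on distance amplification by regrouping symbols [AEL95]. Our quantizer is a polar code [Arı09], used for lossy compression as in [KU10, HY13], with large kernels as in [GRY20, WD21]. We claim no novelty for it, and prove the form we need in Appendix A.

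## 2 Technical Overview of Theorem 1.1

The prover represents the distribution as a string $X$. The setup can afford to send an $\eta\approx N^{-\beta}$ fraction of the length of $X$.

### 2.1 Warm-up I: Query Access

Suppose that the verifier can query $X$ and holds a correct checksum of it. The protocol of [GKR15] turns any claim into a linear claim about $X$. If $X$ and its checksum formed a codeword of an $L$-fold tensor code, a sumcheck would reduce that claim to one symbol. But a lie might survive each round with probability only $\eta$, and messages would have length $N^{1/L}$. The best choice of $L$ gives cost $N^{\Theta(\sqrt\beta)}$.

We instead follow about $1/\eta$ rows together, so that a lie almost always survives. We then treat their union as a new array, with a checksum of its own. The row sets come from polylogarithmically many fixed partitions, so all these checksums fit in the setup. The process ends with a false claim about one member of a fixed family of small sets, which we call *leaves*.

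### 2.2 Warm-up II: One Leaf, Using Samples

The verifier cannot read a leaf. If the leaf has $g\approx\eta^{-3}$ elements, about $\eta^{-2}$ of its samples land there. These suffice to *score* an alleged description of the leaf to within $\eta g$. We arrange that only $2^{\widetilde O(\eta g)}$ descriptions score nearly as well as the honest one. A hash of $\widetilde O(\eta g)$ bits, sent during the setup, then singles out at most one of them.

Rounding each probability separately would not achieve this count. The prover could move the $\sqrt\eta$ fraction of entries nearest to a rounding boundary while losing only $O(\eta g)$ in score. We therefore round whole blocks, using a nearly optimal vector quantizer.

### 2.3 Towards the Full Protocol

Every leaf now has at most one value to which it can be opened. An IPP, run once during the setup, shows that almost all these values come from one string with the announced checksum. That string defines $Q^*$. The samples can be reused forever because, until the verifier rejects, they have no effect on what the prover sees.

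**Organization.** Section 4 reduces claims to leaves, and Section 5 constructs the representation. Section 6 proves Theorems 1.1 and 1.2. Section 7 proves Theorem 1.3.

## 3 Preliminaries

Closeness of distributions refers to total variation distance. We write $\mathrm{Ent}$ for entropy in nats, and "w.h.p." for probability $1-o(1)$. Real numbers are computed to $\mathrm{polylog}(N)$ bits, and the resulting errors are negligible throughout.

**Definition 3.1 (Commitment scheme).** A scheme with accuracy $\rho$ for $T$ claims consists of a setup followed by up to $T$ sessions. Each session begins with the prover announcing a claim, which may be chosen adaptively. The verifier announces a verdict after the setup and after each session, and stops at its first rejection. For every $D$ we require:

- *Completeness.* Suppose the prover is honest. It ends the setup with a distribution $Q$, and announces only claims true for $Q$. With probability at least $0.9$, $Q$ is $\rho$-close to $D$ and the verifier never rejects.
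- *Binding.* $D$ and the verifier's view of the setup determine a distribution $Q^*$ that is $\rho$-close to $D$. For every prover, the probability that some claim false for $Q^*$ is accepted is at most $0.1$.

Fix a field $\mathbb F$ of characteristic two with $4N\le|\mathbb F|\le\mathrm{poly}(N)$. In the next two theorems, $\mathcal L$ is a logspace-uniform $\mathsf{NC}$ language of pairs $(z,X)$ with $|z|\le|X|=\widetilde\Theta(N)$. The verifier is given $z$. Both protocols are public-coin and have polynomial-time honest provers.

**Theorem 3.2 ([GKR15], as used in [RVW13, RR20]).** *There is a protocol whose verifier never reads $X$ and runs in time $(|z|+1)\,\mathrm{polylog}(N)$. It either rejects or outputs an alleged value, at one point, of the multilinear extension of $X$ over $\mathbb F$. If $(z,X)\in\mathcal L$ and the prover is honest, it outputs a correct value. If $(z,X)\notin\mathcal L$, then for every prover it outputs a correct value with probability at most $1/2$.*

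**Theorem 3.3 ([RR20]; see [HR24, Theorem 4.7]).** *For $1/N\le\eta<1$ there is a protocol with $\widetilde O(1/\eta)$ queries to $X$, communication $\widetilde O(\eta N)$, and verifier time $\widetilde O(\eta N+1/\eta+|z|)$. It has perfect completeness for $\mathcal L$. If $X$ is at relative Hamming distance more than $\eta$ from every $X'$ with $(z,X')\in\mathcal L$, it rejects with probability at least $1/2$.*

**Lemma 3.4 (Quantizer; proved in Appendix A).** *For all constants $\epsilon',c>0$ there is a power of two $\ell$ such that the following holds. Let $n$ be a large power of $\ell$, let $w=O(\log n)$, and let $\pi$ be a given distribution on $\mathbb Z_{2^w}$. A polynomial-time algorithm w.h.p. outputs a map $\Psi:\mathbb Z_{2^w}^n\to\{0,1\}^h$, with description length and evaluation time $\widetilde O(n)$, such that:*

1. *$h\le nw$ and $h\ln2\ge n\,\mathrm{Ent}(\pi)-n^{1/2+\epsilon'}$.*
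2. *Given $a$ and $\psi$, a polynomial-time algorithm either fails or outputs $j$ with $\Psi(a+j)=\psi$. For every fixed $a$ and uniformly random $\psi$, its output is $n^{-c}$-close to $\pi^n$.*

**Parameters.** We may assume $5\beta+\epsilon<1$. Choose powers of two
$$q=\Theta(N^\beta),\qquad A=\Theta(N^{\epsilon/10}),\qquad M\in[2N,4N),$$
and set $\lambda=1/q$ and $\eta=1/(qA)$. Take $\ell$ from Lemma 3.4 with $\epsilon'=\epsilon/20$ and $c=1/\beta$. Let $n=\Theta(A/\eta^2)$ be a power of $\ell$. Then $n^{1/2+\epsilon'}=O(\eta n)$ and $n^{-c}\le M^{-2}$.

Choose a power of two $u\in[1/\eta,A/\eta)$ such that $M=nuA^L$ for an integer $L$. Note that $L=O(1)$. Finally, put
$$g=nu=O(q^3A^5),\qquad \gamma=\frac\rho{20},\qquad \Lambda=\frac{\log^2N}{\gamma^2},\qquad \tau=\Lambda\eta g\log N,\qquad R=\frac{\gamma g}\tau=\widetilde\Theta(1/\eta).$$

## 4 Reducing a Claim to a Leaf

Let $X$ consist of $uA^L$ *blocks* of $b=\widetilde O(n)$ bits each, where $b$ is a power of two. View a block as an element of $\mathbb F^b$, and $X$ as an array indexed by $[u]\times[A]^L$.

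Let $d=\lceil\log^4N\rceil$ and $\kappa=\lceil2A\log N\rceil$. Draw $d$ independent random partitions of $[u]\times[A]$ into $A$ parts of size $u$. Let $\mathcal B$ be the list of all $dA$ parts.

**Claim 4.1.** *W.h.p., every $\kappa$-subset of $[u]\times[A]$ meets all but a $2/\log N$ fraction of the parts in $\mathcal B$.*

*Proof.* Fix the subset. Call a partition bad if at least $A/\log N$ of its parts miss it. This has probability at most $2^A(1-1/\log N)^\kappa\le e^{-A}$. Hence at least $d/\log N$ partitions are bad with probability at most $2^de^{-A\log^3N}$. There are only $e^{O(A\log^2N)}$ subsets. ∎

**Construction 4.2 (Leaves and checksum).** We define a tree of arrays with root $X$. A node $Y$ at depth $i<L$ is indexed by $[u]\times[A]^{L-i}$. View it as a matrix whose rows are given by the first two indices. For each $B\in\mathcal B$ it has a child $Y|_B$, obtained by keeping the rows in $B$ and renumbering them by $[u]$.

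A *leaf* $G$ is a path to depth $L$. It selects $u$ blocks, whose contents we denote by $X_G$. There are $(dA)^L$ leaves, and each block lies in exactly $d^L$ of them.

Let $\mathsf H$ be a $\kappa\times uA$ Vandermonde matrix over $\mathbb F$, so that any $\kappa$ of its columns are independent. The *checksum* of $X$ lists $\mathsf HY$ for every internal node $Y$. Its length is
$$\sum_{i<L}(dA)^i\cdot\kappa A^{L-i-1}\cdot b\log|\mathbb F|=\widetilde O(M/u)=\widetilde O(\eta N).$$

**Lemma 4.3.** *Assume the conclusion of Claim 4.1. Let the verifier hold the checksum of $X$ and preprocess it once, in time $\widetilde O(N/q)$. For every $\mathsf{NC}$ claim about $X$ there is a public-coin protocol, with communication and verifier time $\widetilde O(gA)$, that chooses a uniformly random leaf $G$ and either rejects or outputs alleged contents for $G$.*

*If the claim is true and the prover is honest, the output is $X_G$. If the claim is false, the output is $X_G$ with probability at most $1/2+o(1)$.*

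*Proof.* Run Theorem 3.2. A value of the multilinear extension is a known linear function of
$$v=\Big(\sum_{j_1,\dots,j_L}\chi_1(j_1)\cdots\chi_L(j_L)\,X[a,j_1,\dots,j_L]\Big)_{a\in[u]},$$
for known vectors $\chi_i\in\mathbb F^A$. The prover sends $v$, and the verifier checks it against the alleged value. If that value is false, so is $v$. Fix $E\subseteq\mathbb F$ of size $\lceil A\log N\rceil$.

*First phase.* For $i=1,\dots,L$, the prover sends the $A$ partial sums in which $j_i$ is left free and the factor $\chi_i(j_i)$ is omitted. The verifier checks that combining them by $\chi_i$ gives $v$. It then picks a random $e\in E$, replaces $\chi_i$ by $(1,e,\dots,e^{A-1})$, and recomputes $v$ from the partial sums. A false $v$ becomes true with probability at most $A/|E|$.

*Second phase.* At a node $Y$ of depth $i$, the current assertion is that $v$ is the contraction of $Y$ with $\chi_{i+1}\otimes\chi$, where $\chi=\chi_{i+2}\otimes\cdots\otimes\chi_L$. The prover sends a vector $y$ with one entry per row, allegedly $Y\chi$. The verifier checks that contracting $y$ with $\chi_{i+1}$ gives $v$, and that
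$$\mathsf Hy=(\mathsf HY)\chi.$$
It picks a random $B\in\mathcal B$ and continues with $Y|_B$ and $v=y|_B$. At depth $L$ it outputs $v$.

If $v$ is false and both checks pass, then $y-Y\chi$ is nonzero and is annihilated by $\mathsf H$. It therefore has more than $\kappa$ nonzero entries. By Claim 4.1, the next $v$ is true with probability at most $2/\log N$. The errors of the $2L$ rounds sum to $o(1)$.

After the first phase, each $\chi_i$ takes one of $|E|$ values. The verifier tabulates all possible vectors $(\mathsf HY)\chi$ in advance, one axis at a time. The table is a polylogarithmic factor larger than the checksum, and takes time $\widetilde O(A\eta N)=\widetilde O(N/q)$ to build. Each round then takes time $\widetilde O(uAb)=\widetilde O(gA)$. ∎

## 5 Representation

### 5.1 Cells

The prover assigns $k_i\ge1$ *cells* to each $i\in[N]$, with $\sum_i k_i\le M$. It does so by listing at most $4M/R$ pairs $(i,k_i)$, and unlisted elements get one cell. The cells are laid out consecutively in $[M]$.

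Set $\theta_x=1+MD(i)/k_i$ if cell $x$ is owned by $i$, and $\theta_x=1$ if it has no owner. Then $\theta_x\ge1$ and $\sum_x\theta_x=2M$. One sample from $D$ suffices to produce a sample from $\theta/2M$. The verifier draws $\mathrm{Poi}(2\lambda M)$ such samples, aborting in the negligible event that this number exceeds $4\lambda M$. It obtains independent counts
$$J_x\sim\mathrm{Poi}(\lambda\theta_x).$$

Let $\xi=\sqrt\eta/\log N$. The honest prover computes the empirical distribution $\hat D$ of $\widetilde O(N/\eta)$ samples. By a Chernoff bound, w.h.p. $|\hat D(i)-D(i)|\le\xi(D(i)+1/M)$ for all $i$. It lists those $i$ with $M\hat D(i)\ge R/4$, taking $k_i=\lceil N\hat D(i)\rceil$. Define $t_x$ like $\theta_x$, with $\hat D$ in place of $D$. Then
$$1\le t_x\le R/3\qquad\text{and}\qquad|t_x-\theta_x|\le\xi\theta_x.\tag{1}$$

Our score has one term that is not linear in $\theta$. It is governed by $\mu=\frac1M\sum_x\ln\theta_x$, which we certify once.

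**Lemma 5.1.** *There is a public-coin protocol, with communication and verifier time $\widetilde O(q^4A^3)$, in which the verifier uses $J$ to compute a number $\hat\mu\ge0$. For every prover, w.h.p. $\hat\mu\le\mu+3\eta$. For the honest prover, w.h.p. also $\hat\mu\ge\mu-3\eta$.*

*Proof.* Let $r=A/(\eta\lambda)^2$ and $\Gamma=8\ln(2M)$. The verifier sends a set $\Omega$ that contains each cell independently with probability $r/M$. The prover returns values $t_x\in[1,2M]$ for $x\in\Omega$. The verifier sets $\hat\mu=\max\{0,S\}$, where
$$S=\frac1r\sum_{x\in\Omega}\left(\ln t_x+\frac{J_x}{\lambda t_x}-1-\Gamma\,\frac{(J_x-\lambda t_x)^2-J_x}{(\lambda t_x)^2}\right).$$
Put $\mu_\Omega=\frac1r\sum_\Omega\ln\theta_x$. By Chebyshev's inequality, w.h.p. $|\Omega|\le2r$ and $|\mu_\Omega-\mu|\le\eta$. Fix such an $\Omega$ and the prover's reply. Both are independent of $J$.

Let $y_x=\theta_x/t_x\ge1/(2M)$ and $V=\frac1r\sum_\Omega(y_x-1)^2$. The summand for $x$ has mean $\ln t_x+(y_x-1)-\Gamma(y_x-1)^2$. For $y\ge1/(2M)$ we have
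$$\ln y\le y-1\le\ln y+\tfrac\Gamma2(y-1)^2,$$
as one sees by treating $y\ge1/2$ and $y<1/2$ separately. Hence
$$\mu_\Omega-\Gamma V\le\mathbb E S\le\mu_\Omega-\Gamma V/2.$$

For $J\sim\mathrm{Poi}(\nu)$, the variance of $(J-a)^2-J$ is $2\nu^2+4\nu(\nu-a)^2$. Using $t_x\ge1$ and $y_x\le1+\sqrt{rV}$, we get
$$\mathrm{Var}\,S\le\frac{O(\Gamma^2)}{r^2}\sum_{x\in\Omega}\left(\frac{1+y_x^2}{\lambda^2}+\frac{y_x(y_x-1)^2}\lambda\right)\le O(\Gamma^2)\left(\frac{\eta^2(1+V)}A+\frac{\eta V^{3/2}}{\sqrt A}\right).$$
This is $o((\eta+V)^2)$, so w.h.p. $|S-\mathbb ES|\le\eta+V$. The upper bound on $\hat\mu$ follows, as $\mu\ge0$ and $\Gamma\ge2$. For the honest prover, (1) gives $(\Gamma+1)V=O(\Gamma\xi^2)\le\eta$, and the lower bound follows. ∎

### 5.2 Levels and Costs

Arrange the cells in $n$ rows of length $M/n$. The verifier shifts each row cyclically by an independent random amount. The resulting columns are the *blocks*. Each block contains one independent, uniformly random cell from each row. Since $\eta^2n=\Theta(A)$, Hoeffding's inequality shows that w.h.p. every block satisfies
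$$\Big|\sum_{x\text{ in the block}}\ln\theta_x-n\mu\Big|\le\eta n.\tag{2}$$

Let $\delta=M^{-3}$, and let $w$ be least with $2^w\delta\ge\ln(2M)+2$. A *level* $l\in\{0,\dots,2^w-1\}$ stands for the number $m(l)=e^{\delta l-1}$.

A *well-formed* string $Y$ on a set of blocks records, for each cell $x$, its correct owner and a level $Y_x$. Each block is padded with zeros to $b$ bits. A well-formed string $X$ on all blocks defines the vector
$$i\longmapsto\frac1M\sum_{x\text{ owned by }i}(m(X_x)-1).$$
Zeroing the negative entries and normalizing gives a distribution $Q_X$, computable from $X$ in $\mathsf{NC}$. These two operations at most double the $\ell_1$ distance to $D$, so
$$d_{\mathrm{TV}}(Q_X,D)\le\frac1M\sum_x|m(X_x)-\theta_x|.\tag{3}$$

Let $\phi(z)=e^z-1-z$. The *score* of level $l$ at cell $x$ is
$$\mathrm{sc}_x(l)=\Lambda\,\phi\big(\ln(\theta_x/m(l))\big).$$
The level is an *outlier* if $|\ln(\theta_x/m(l))|>\gamma$. Write $\mathrm{sc}(Y)$ for the total score of $Y$, and $\mathrm{out}(Y)$ for its number of outliers.

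The prover sends a map $\Psi$ in the format of Lemma 3.4, and the verifier replies with a random $\psi\in\{0,1\}^h$. A well-formed string is *admissible* if $\Psi$ maps the levels of each of its blocks to $\psi$. Let $Z=\delta^{-1}\int_{\mathbb R} e^{-\Lambda\phi(z)}dz$, which lies in $[M^2,M^3]$. For an admissible string $Y$ on a leaf, define
$$\mathrm{cost}(Y)=\mathrm{sc}(Y)-u\cdot\mathrm{base},\qquad\text{where }\ \mathrm{base}=h\ln2-n\ln Z-2\ln M.$$

**Proposition 5.2 (Few strings are cheap).** *For every $\Psi$, w.h.p. over $\psi$ the following holds on all leaves. Every admissible $Y$ has $\mathrm{cost}(Y)\ge\mathrm{out}(Y)\ge0$, and at most $e^\tau$ admissible strings have cost at most $\tau$.*

*Proof.* The function $e^{-\Lambda\phi}$ is unimodal with maximum $1$. Its sum over any infinite grid of spacing $\delta$ is therefore within $1$ of $Z$. An outlier has score at least $\Lambda\gamma^2/3=\frac13\log^2N$, and there are only $\mathrm{poly}(N)$ levels. Thus, for every cell $x$,
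$$\sum_l e^{-\mathrm{sc}_x(l)+\mathbf 1[l\text{ is an outlier}]}\le Z+2.$$
A fixed well-formed string on a block is admissible with probability $2^{-h}$. So the sum of $e^{-\mathrm{sc}+\mathrm{out}}$ over the admissible strings on a block has expectation at most $2^{-h}(Z+2)^n\le2^{1-h}Z^n$. By Markov's inequality and a union bound, w.h.p. this sum is at most $M^22^{-h}Z^n=e^{-\mathrm{base}}$ for all blocks. Multiplying over the blocks of a leaf gives
$$\sum_{Y\text{ admissible}}e^{-\mathrm{cost}(Y)+\mathrm{out}(Y)}\le1,$$
which implies both assertions. ∎

**Proposition 5.3 (The honest string is cheap).** *In polynomial time, the honest prover can choose $\Psi$ and then w.h.p. find an admissible $X$ with the following properties. On every leaf, $\mathrm{cost}(X_G)=O(\Lambda\eta g)=o(\tau)$. For every cell, $m(X_x)\le R$ and $|m(X_x)-\theta_x|\le2\gamma\theta_x$.*

*Proof.* Let $\pi(j)\propto e^{-\Lambda\phi(-\delta j)}$ on the integers $|j|\le\gamma/\delta$, and take $\Psi$ from Lemma 3.4. Let $a_x$ be the level with $m(a_x)$ nearest to $t_x$. On each block, use the lemma to find an admissible $X=a+j$. By a union bound over the blocks, we may analyze each block as if $j\sim\pi^n$. No sum $a_x+j_x$ then wraps around, and (1) gives the bounds on $m(X_x)$.

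Write $z=-\delta j_x$. The normalizing constant of $\pi$ is within $2$ of $Z$, so
$$\Lambda\,\mathbb E\phi(z)\le\mathrm{Ent}(\pi)-\ln Z+1/M.$$
Also $|\mathbb E[e^z-1]|\le1/M$. To see this, note that $(e^z-1)e^{-\Lambda\phi(z)}$ is the derivative of $-e^{-\Lambda\phi(z)}/\Lambda$, so its integral over $[-\gamma,\gamma]$ is $N^{-\omega(1)}$. Its sum over the grid differs from $\delta^{-1}$ times that integral by $O(\Lambda)$, and $Z\ge M^2$.

Let $\zeta=\ln(\theta_x/m(a_x))$, so that $|\zeta|=O(\xi)$. The score at $x$ is $\Lambda\phi(\zeta+z)$, and
$$\phi(\zeta+z)=\phi(z)+\phi(\zeta)+(e^\zeta-1)(e^z-1).$$
The score therefore has mean at most $\mathrm{Ent}(\pi)-\ln Z+O(\Lambda\eta)$, and it lies in $[0,\Lambda]$. By Hoeffding's inequality, w.h.p. every block has score at most $n(\mathrm{Ent}(\pi)-\ln Z)+O(\Lambda\eta n)$. By Lemma 3.4(1), this is at most $\mathrm{base}+O(\Lambda\eta n)$. ∎

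### 5.3 Estimating the Cost

For an admissible $Y$ on a leaf $G$, define
$$F(Y)=\sum_{x\in G}\frac{\theta_x}{m(Y_x)},\qquad\hat F(Y)=\sum_{x\in G}\frac{J_x}{\lambda\, m(Y_x)},$$
$$\mathrm{rest}(Y)=\Lambda\sum_{x\in G}\big(\ln m(Y_x)-1-\hat\mu\big)-u\cdot\mathrm{base}.$$
The verifier can compute $\hat F$ and $\mathrm{rest}$. By (2) and Lemma 5.1, for all $G$ and $Y$,
$$\Lambda F(Y)+\mathrm{rest}(Y)-\mathrm{cost}(Y)=\Lambda\sum_{x\in G}(\ln\theta_x-\hat\mu)\ge-4\Lambda\eta g=-o(\tau).\tag{4}$$
With the honest prover, this difference is also at most $4\Lambda\eta g$.

**Lemma 5.4.** *Let $G$ and an admissible $Y$ be chosen independently of $J$. Except with probability $e^{-\Omega(A)}$,*
$$\Lambda\,|\hat F(Y)-F(Y)|\le\tfrac14\max\{\mathrm{cost}(Y),\tau\}.$$

*Proof.* Let $a=\max\{\mathrm{cost}(Y),\tau\}/(4\Lambda)\ge\eta g$. We have $y\le2+2\phi(\ln y)$ for all $y>0$, and $u\cdot\mathrm{base}\le gw\le g\Lambda$. Hence
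$$F(Y)\le2g+2\,\mathrm{sc}(Y)/\Lambda\le4g+8a=O(a/\eta).$$
The variable $\hat F(Y)$ has mean $F(Y)$, and is a sum of independent Poisson variables with weights $O(1/\lambda)$. By Bernstein's inequality, it deviates by more than $a$ with probability at most $2\exp(-\Omega(\lambda a^2/(F(Y)+a)))$. The exponent is $\Omega(\lambda\eta^2g)=\Omega(A)$. ∎

## 6 Full Protocol

Let $\mathrm{Enc}$ be a systematic binary code of constant rate and relative distance, encodable in quasi-linear time and in uniform $\mathsf{NC}$. A message followed by its Justesen encoding will do. One message is reserved for the symbol $\bot$.

**Protocol 6.1.**

*Setup.*

1. The prover assigns the cells. The verifier forms $J$, and the parties run Lemma 5.1. The verifier keeps $J$ and $\hat\mu$ to itself.
2. The verifier sends the row shifts and the partitions. The prover sends $\Psi$. The verifier sends $\psi$ and a random Toeplitz hash function $f$ with $\lceil4\tau\rceil$ output bits.
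3. The prover computes $X$ by Proposition 5.3. It sends the checksum of $X$, and a *seal* $f(X_G)$ for every leaf $G$.
4. Call a well-formed string $X'$ *consistent* if it has the announced checksum, $m(X'_x)\le R$ for all $x$, and $\sum_xm(X'_x)\ge(1-2\gamma)2M$. The parties run Theorem 3.3, $\lceil\log N\rceil$ times, for the language
$$\mathcal L=\{(\mathrm{Enc}(X'_G))_G:\ X'\text{ is consistent}\}.$$
The explicit input is the transcript of Steps 1–3. To answer a query, the verifier asks for the contents $Y$ of the relevant leaf, audits them, and reads the bit from $\mathrm{Enc}(Y)$.

*Session.* Repeat $\lceil\log N\rceil$ times: run Lemma 4.3 on the claim $C(Q_X,z)=1$, and audit its output.

*Audit of $Y$ on $G$.* Reject unless (i) $Y$ is admissible, (ii) $f(Y)$ equals the seal of $G$, and (iii) $\Lambda\hat F(Y)+\mathrm{rest}(Y)\le\tau/2$.

The language $\mathcal L$ is in uniform $\mathsf{NC}$: read $X'$ off the systematic parts, check that it is consistent, and re-encode it. Its inputs have length $\widetilde O(d^LM)=\widetilde O(N)$.

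### 6.1 Proof of Theorem 1.1

**Completeness.** The honest $X$ is consistent and independent of $J$. By (3), $Q=Q_X$ is $\rho$-close to $D$. Apply Lemma 5.4 to $X_G$, with a union bound over all leaves. Together with Proposition 5.3 and the upper bound following (4), it shows that w.h.p. every $X_G$ passes its audit. All other checks have perfect completeness. So on this one event, the setup and all sessions are accepted.

**The committed distribution.** We may take the prover to be deterministic. W.h.p., (2) and the conclusions of Claim 4.1, Lemma 5.1 and Proposition 5.2 hold. Two admissible strings of cost at most $\tau$ on a common leaf collide under $f$ with probability at most $(dA)^Le^{2\tau}2^{-4\tau}=o(1)$. We discard all these failure events.

Let $W_G$ be the unique admissible string on $G$ that has cost at most $\tau$ and matches the seal, or $\bot$ if there is none. Let $W=(\mathrm{Enc}(W_G))_G$. This string is determined by $D$ and Steps 1–3.

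Suppose that $W$ is $\eta$-close to $\mathcal L$, and let $X^*$ be the first consistent string that witnesses this. By the distance of $\mathrm{Enc}$,
$$X^*_G=W_G\quad\text{for all but an }O(\eta)\text{ fraction of the leaves.}\tag{5}$$
Each leaf with $X^*_G=W_G$ has at most $\tau$ outliers, by Proposition 5.2. The leaves cover the cells evenly, so the fraction of outliers in $X^*$ is at most $\tau/g+O(\eta)\le2\tau/g$. Write $m_x=m(X_x^*)$. Since $m_x\le R$,
$$\sum_x(m_x-\theta_x)^+\le(e^\gamma-1)\,2M+\frac{2\tau}gMR\le5\gamma M.$$
Consistency also gives $\sum_x(\theta_x-m_x)\le4\gamma M$. Hence $\sum_x|m_x-\theta_x|\le14\gamma M$. By (3), $Q^*=Q_{X^*}$ is $\rho$-close to $D$. Whenever $X^*$ is undefined, let $Q^*$ be a rounding of $D$.

**Binding.** Call a string a *forgery* if it passes checks (i) and (ii) on a leaf $G$ but differs from $W_G$. A forgery has cost greater than $\tau$.

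Consider the *blind* execution, in which check (iii) is always skipped. It is independent of $J$, and the real execution agrees with it until the verifier rejects. In particular, the first forgery of the blind execution, if there is one, is independent of $J$. By (4) and Lemma 5.4, w.h.p. it satisfies
$$\Lambda\hat F+\mathrm{rest}\ge\tfrac34\,\mathrm{cost}-o(\tau)>\tau/2.$$
So w.h.p. the real execution does not survive any forgery.

If $W$ is not $\eta$-close to $\mathcal L$, then w.h.p. the blind setup contains a rejection or a forgery. This is because, absent both, all queries of the IPP are answered according to $W$.

Otherwise, consider the first session of the blind execution whose claim is false for $Q^*$. The verifier holds the checksum of $X^*$. By Lemma 4.3 and (5), each repetition in this session ends in a rejection or a forgery with probability at least $1/2-o(1)$, conditioned on the past. So w.h.p. some repetition does, and the real execution stops no later than this session. No union bound over sessions is needed.

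**Complexity.** The verifier draws $O(N/q)$ samples. The list of cells, the checksum, the seals and the IPP each take $\widetilde O(\eta N)$ bits. Lemma 5.1, Step 2 and the audits of Step 4 cost $\widetilde O(q^4A^6)$, which is $O(N/q)$ because $5\beta+\epsilon<1$. Including the preprocessing of Lemma 4.3, the verifier's setup time is $\widetilde O(N/q)$. A session costs $\widetilde O(gA)=O(N^{3\beta+\epsilon})$. The honest prover draws $\widetilde O(N/\eta)$ samples. ∎

### 6.2 Proof of Theorem 1.2

Use the same setup. At its end the verifier publishes $\hat\mu$ and discards $J$. By Section 6.1, we may assume that an accepted setup satisfies (4), (5), and the conclusions of Claim 4.1 and Proposition 5.2.

A session consists of $\lceil\eta^{-2}\log^2N\rceil$ sequential *runs*. In each run the verifier secretly chooses a leaf in one of two ways, with equal probability:

- (a) It chooses a uniformly random leaf $G$.
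- (b) It draws a fresh cell $x\sim\theta/2M$, and then a uniformly random leaf $G$ containing $x$. This amounts to picking one of the $d$ partitions at each depth.

It executes Lemma 4.3 along the path $G$, and applies checks (i) and (ii) to the output $Y$. It records $U=2\,\mathrm{rest}(Y)$ in case (a), and $U=4\Lambda g/m(Y_x)$ in case (b). If any check fails, the run *fails*, and it records $U=2\tau$ in case (a) and $U=0$ in case (b). It accepts the session if no run fails and the average of $U$ is at most $\tau/4$.

Condition on the history before a run. The outcome of the run is a function of $G$ and the verifier's other messages, whichever case produced $G$. Since $M=gA^L$, case (b) produces a given pair $x\in G$ with probability $(dA)^{-L}\theta_x/(2g)$. Therefore
$$\mathbb EU=\mathbb E_{G\text{ uniform}}\Big[\tau\cdot\mathbf 1_{\text{fail}}+\big(\Lambda F(Y)+\mathrm{rest}(Y)\big)\cdot\mathbf 1_{\text{no fail}}\Big].$$

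For the honest prover this is $o(\tau)$. Now let the claim be false for $Q^*$. Under a uniform leaf, the run fails or yields a forgery with probability at least $1/2-o(1)$. All costs are nonnegative, so (4) gives $\mathbb EU\ge(1/2-o(1))\tau$.

We always have $|U|=O(\Lambda g\log N)=O(\tau/\eta)$. By Azuma's inequality, a session errs with probability $e^{-\Omega(\log^2N)}$, which permits a union bound over polynomially many sessions. A session uses $\widetilde O(q^2A^2)$ samples and $\widetilde O(q^5A^8)$ bits. ∎

## 7 Lower Bounds

In this section $n=\lfloor N/2\rfloor$. For $x\in\{0,1\}^n$, define a distribution on $[n]\times\{0,1\}$ by
$$D_x(i,a)=\frac{1+\mathbf 1[a=x_i]}{3n}.$$
Let $\mathrm{bits}(Q)$ record the heavier element of each pair. If $Q$ is $\rho$-close to $D_x$, then $\mathrm{bits}(Q)$ differs from $x$ in at most $6\rho n$ positions.

### 7.1 Proof of Theorem 1.3(1)

We construct a prover that can open the commitment in two ways. Let $x$ be uniform, and run the honest setup on $D_x$. Let $\Pi$ be its transcript, and let $P$ be the prover's final state, which includes $x$ and $Q$.

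Let $E\subseteq[n]$ contain each index independently with probability $p=C_0K/n$. Here $C_0$ is a large constant, and $\rho$ is small enough that $p<1$. The cheating prover draws a second state $P'$, including $x'$ and $Q'$, from the law of $P$ conditioned on $E$, on $\Pi$, and on the bits of $x$ outside $E$.

Given any value of $E$, the pair $(P',\Pi)$ has the law of $(P,\Pi)$. So it is distributed as an honest setup on $D_{x'}$, and it is *independent of $E$*.

**The two distributions differ.** With probability at least $0.99$ we have $|E|\ge pn/2$. Given such an $E$, summing over the $2^K$ transcripts shows that $x$ and $x'$ differ in at most $pn/10$ positions with probability at most
$$2^K\Pr\big[\mathrm{Bin}(|E|,\tfrac12)\le|E|/5\big]\le0.01.$$
Suppose $Q$ and $Q'$ are $\rho$-close to $D_x$ and $D_{x'}$, respectively. The set $E$ is independent of each of $P$ and $P'$. So, except with probability $0.02$, $\mathrm{bits}(Q)$ and $\mathrm{bits}(Q')$ each err on at most $pn/20$ positions of $E$. Hence the probability that both are accurate and $Q=Q'$ is at most $0.04$.

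**Few samples do not notice.** Fix $(P',\Pi)$. The session's $k$ samples come from a mixture of the distributions $D_x^k$. We bound its $\chi^2$-divergence from $D_{x'}^k$ by the usual second-moment calculation (cf. [Pan08]). For independent draws $(E,x)$ and $(\tilde E,\tilde x)$ from the conditional law,
$$\sum_{i,a}\frac{D_x(i,a)D_{\tilde x}(i,a)}{D_{x'}(i,a)}\le1+\frac{|E\cap\tilde E|}{2n}.$$
The size of $E\cap\tilde E$ is distributed as $\mathrm{Bin}(n,p^2)$. For $k\le n$ it follows that
$$1+\chi^2\le\big(1+p^2(e^{k/(2n)}-1)\big)^n\le e^{kp^2}.$$
So if $k\le\min\{n,0.01/p^2\}$, the samples are $0.1$-close to samples from $D_{x'}$.

**The attack.** Choose a random polynomial fingerprint with collision probability $o(1)$. Consider two continuations of the setup. In one, the prover uses $P$ to claim the fingerprint of $Q$. In the other, it uses $P'$ to claim that of $Q'$.

The first has an accurate distribution and is accepted with probability at least $0.9$. For the second, this probability is at least $0.8$. So with probability at least $0.6$, both are accepted and the claims contradict each other. One of them is then false for $Q^*$. Choosing a continuation at random breaks binding with probability at least $0.3$. ∎

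### 7.2 Proof of Theorem 1.3(2)

Let $x$ be uniform in a code $\mathcal C$ of constant rate that can be decoded from a constant fraction of errors in uniform $\mathsf{NC}$ [SS96]. In each session the prover picks a sufficiently large constant number of fresh random positions. It claims the values, at those positions, of the codeword decoded from $\mathrm{bits}(Q)$. Every distribution $\rho$-close to $D_x$ decodes to $x$, so the bound will hold even for such robust claims.

Let $V$ be the verifier's samples and coins, and let $P$ be $x$ together with the prover's randomness. The index of a sample is independent of $x$, so $I(V;P)\le s$ bits. Let $\Pi_t$ be the transcript before session $t$, including claims and verdicts.

Consider a prover that is honest until session $t$. It then redraws its state $P'$, including $x'$, from the law of $P$ given $\Pi_t$. Let $\Delta_t$ be the expected KL divergence of the honest transcript of session $t$ from the transcript under this attack, given $\Pi_t$.

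Under the attack, $V$ and $P'$ are independent given $\Pi_t$. By the rectangle property of protocols, they remain independent given the transcript of session $t$. The divergence of a joint law from any product law is at least its mutual information. The chain rule therefore gives
$$I(V;P\mid\Pi_t)\ge\Delta_t+I(V;P\mid\Pi_{t+1}).$$
The same reasoning, applied to the setup, gives $I(V;P\mid\Pi_1)\le s$. So some $t\le200s$ has $\Delta_t\le1/200$. By Pinsker's inequality, the attack at session $t$ is accepted with probability at least $0.85$.

Finally, $\Pr[x'=x]\le2^{K+200s(c+1)}/|\mathcal C|$, which is $o(1)$ unless $K+sc=\Omega(N)$. When $x'\ne x$, the claim is false with probability at least $0.95$. This contradicts binding. ∎

## A The Quantizer

Notation here is local to the appendix. Assume $\epsilon'<1/2$, and set $\alpha=\epsilon'/(c+7)$.

A *source* is a pair $(X,Y)$ in which $X$ is a bit. With $p=\Pr[X=0\mid Y]$, define
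$$Z=2\,\mathbb E\sqrt{p(1-p)},\qquad T=\mathbb E|2p-1|,\qquad\mu=\min\{Z,T\}.$$
Let $H=H(X\mid Y)$ in bits, and let $P_e$ be the error of the best guess of $X$ from $Y$. We use the standard bounds $H\le Z\le2\sqrt{P_e}$.

Take $\ell$ independent copies of the source and an invertible $G\in\mathbb F_2^{\ell\times\ell}$, and let $U=GX^\ell$. The $i$-th *child* is the source $(U_i,(U_{<i},Y^\ell))$. Denote its parameters by $Z_i,T_i,\mu_i$.

**Claim A.1.** *Let $\ell$ be large enough in terms of $\alpha$. For every source, and uniformly random $G$ and $i$, we have $\mathbb E\mu_i^\alpha\le\ell^{-1/2+4\alpha}\mu^\alpha$.*

*Proof.* First suppose $\mu>\ell^{-2}$, and put $\omega=\ell^{1/2+\alpha}$. The variable $-\log_2\Pr[X\mid Y]$ exceeds $t$ with probability at most $2^{1-t}$. By Bernstein's inequality, except with probability $\nu=e^{-\Omega(\ell^{2\alpha})}$, the string $X^\ell$ is *typical*: its probability given $Y^\ell$ lies within a factor $2^\omega$ of $2^{-\ell H}$.

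Any prefix of the rows of $G$ is a universal hash function. This has two consequences.

- If $i\ge\ell H+2\omega+1$, then $U_{<i}$ and $Y^\ell$ identify $X^\ell$ among the typical strings, except with probability $\nu+2^{-\omega}$. So $\mathbb EZ_i\le2\sqrt{\nu+2^{-\omega}}$.
- If $i\le\ell H-2\omega$, the leftover hash lemma gives $\mathbb ET_i=O(\nu+2^{-\omega/2})$.

Thus $\mathbb E\mu_i^\alpha\le1/\ell$ for all but $4\omega+2$ indices. Averaging over $i$ gives at most $6\ell^{-1/2+\alpha}\le6\ell^{-1/2+3\alpha}\mu^\alpha$.

Now suppose $\mu\le\ell^{-2}$. Let $g_1,\dots,g_\ell$ be the rows of $G$, and let $|a|$ denote Hamming weight. Then
$$T_i\le\sum_{a\in g_i+\mathrm{span}(g_{<i})}T^{|a|},\qquad Z_i\le\sum_{a:\ (Ga)_{<i}=0,\ (Ga)_i=1}Z^{|a|}.$$
For the first inequality, write $T_i=\mathbb E_{Y^\ell}\sum_v\big|\mathbb E[(-1)^{U_i}\mathbf 1_{U_{<i}=v}\mid Y^\ell]\big|$ and expand the indicator in characters. For the second, use subadditivity of the square root, and group pairs of values of $X^\ell$ by their difference $a$.

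Both sums range over nonzero vectors, so we always have $\mu_i\le2\ell\mu$. Let $k=\lceil1/\alpha\rceil+2$. For $\sqrt\ell\le i\le\ell-\sqrt\ell$, a fixed nonzero $a$ appears in a given sum with probability at most $2^{1-\sqrt\ell}$. So except with probability $\ell^k2^{1-\sqrt\ell}$, the relevant sum has no term with $|a|<k$. In that case $\mu_i\le2(\ell\mu)^k\le2\ell^{2-k}\mu$. Altogether,
$$\mathbb E\mu_i^\alpha\le\big(3\ell^{-1/2}(2\ell)^\alpha+2/\ell\big)\mu^\alpha.$$
In both cases the claim follows for large $\ell$. ∎

*Proof of Lemma 3.4.* Let $n=\ell^t$ and $G=G_1\otimes\cdots\otimes G_t$, with independent random invertible factors. For $n$ copies of a source, let $U=GX^n$, indexed lexicographically. The sources $(U_i,(U_{<i},Y^n))$ are equivalent to the depth-$t$ descendants of the original source. Their conditional probabilities are computable in polynomial time by following this recursion [Arı09].

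Let $\sigma=n^{-c-2}$. Iterating Claim A.1 and applying Markov's inequality, the expected number of indices with $\mu_i>\sigma$ is at most
$$n^{1/2+4\alpha}\sigma^{-\alpha}=n^{1/2+\epsilon'-\alpha}.$$
Estimate each $T_i$ by sampling. In polynomial time, and except with negligible probability, this yields a set $S$ that contains all $i$ with $T_i\le\sigma$ and no $i$ with $T_i>2\sigma$. The chain rule and the bound $H\le Z$ give
$$nH\le|S|+\#\{i:\mu_i>\sigma\}+n\sigma.$$

Apply this to $w$ sources. In the $r$-th, $X$ is the $r$-th least significant bit of a draw from $\pi$, and $Y$ consists of the lower bits. Let $S_r$ be the resulting set. For $y\in\mathbb Z_{2^w}^n$, let $y^{(r)}\in\mathbb F_2^n$ be its vector of $r$-th bits, and define
$$\Psi(y)=\big((Gy^{(r)})_{S_r}\big)_{r\le w}.$$
The entropies of the $w$ sources add up to that of $\pi$. Summing the entropy bound over $r$ and applying Markov's inequality proves part 1.

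For part 2, generate $j^{(1)},\dots,j^{(w)}$ in order. The vector $(a+j)^{(r)}$ is $j^{(r)}$ plus a vector determined by $a$ and the lower bits of $j$. So the constraint $\Psi(a+j)=\psi$ prescribes the coordinates of $U=Gj^{(r)}$ in $S_r$. For uniform $\psi$, the prescribed values are uniform and independent of the lower bits.

Go through the coordinates of $U$ in order. Use the prescribed value on $S_r$, and elsewhere sample from the conditional law under $\pi^n$, failing if it is undefined. Then set $j^{(r)}=G^{-1}U$. By a hybrid argument, the output is within $\sum_r\sum_{i\in S_r}T_i/2\le wn\sigma\le n^{-c}$ of $\pi^n$. ∎
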